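# Anytime Marginal MAP Inference in Time Polynomial in the Smallest Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal MAP solvers that propagate sets of factors must choose a root and decide which factors to merge. We ask whether an algorithm can compete with the best such choices made in hindsight, and show that it can on clique trees with bounded separators. Our anytime algorithm reaches relative error $\epsilon$ in time polynomial in the input length, in $\log(1/\epsilon)$, and in the size of the smallest proof of that accuracy by factor sets and branching. It can be exponentially faster than factor-set elimination and systematic search, and it is never more than polynomially slower. We also determine the exact exponent of the cost of changing the root.

## 1. Introduction

In the marginal maximum a posteriori (MAP) problem, some variables of a graphical model are summed out and a most probable assignment to the others is sought. The problem is NP-hard at bounded treewidth (Park & Darwiche, 2004), even when variables have boundedly many states. In the latter case it has an approximation scheme polynomial in $1/\epsilon$ (de Campos, 2011; see de Campos, 2020, for a survey).

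Practical solvers try to do better on easy instances. Park & Darwiche (2003) combine branching with clique-tree bounds, and de Campos (2011) propagates all non-dominated factors. Mauá & de Campos (2012) propagate a limited number of factors. Their FACTOR-SET-ELIMINATION procedure clusters the factors at each node and sends one representative and one upper bound per cluster. All these methods leave behind a proof of their upper bound. Its size depends on heuristic choices of root, clusters or branching order, and their guarantees do not compare it with what other choices would achieve.

Suppose, then, that *some* choice of $k$ factors per node proves a bound within $1+\epsilon$ of the optimum. Can that accuracy be reached in time polynomial in $k$ and $\log(1/\epsilon)$? The difficulty is circular. Whether two factors can be merged depends on the exponentially many messages that may arrive from the opposite direction, and summarizing those is the same problem again.

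We answer the question positively whenever messages have a bounded number $D$ of entries, which includes all models of bounded treewidth and cardinality. The competing proof may use any root and arbitrary real vectors, and it may branch. Our algorithm does not know this proof, yet it finds a solution and a branch-free proof of its own (Theorem 4). If the optimum itself has a proof of polynomial size, the instance is solved exactly in polynomial time. We complement this with an exponential separation from the methods above and with two lower bounds on the dependence on $D$.

In the language of proof complexity, the result is an automatizability theorem (Bonet et al., 2000). The analogous statement for resolution fails unless P = NP (Atserias & Müller, 2020). Polytopes have been used as certificates for matrix products (Guglielmi & Protasov, 2013), and covering numbers have been used to measure the difficulty of planning (Hsu et al., 2007). Our covering numbers are taken in a version of Thompson's (1963) metric. Their geometric antecedents are the work of Vernicos & Walsh (2018), who bound volumes in the Hilbert geometry of a polytope by its number of flags, and the duality theorem of Arya & Mount (2026). Here the metric is not given, and it must be computed together with the covers.

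## 2. Notation

We write $[n]=\{1,\dots,n\}$. The input is a clique tree on $[m]$, $m\ge2$, whose node $i$ holds the discrete variables $\mathbf X_{\mathcal I_i}$. Nodes have at most three neighbors, which can be arranged by duplicating cliques. Each node has a nonempty set $\mathcal K_i$ of nonnegative rational factors, given as tables over its clique. The input has $b$ bits.

A *selection* picks one $\phi_i\in\mathcal K_i$ per node and has value $\sum_{\mathbf X}\prod_i\phi_i$. The largest value is $Z^*$, which we assume positive. To express marginal MAP in this form, attach each decision variable to a clique containing it. Then let $\mathcal K_i$ contain the clique's factor times the indicator of each assignment to the attached variables. Conversely, the choice from any $\mathcal K_i$ can be viewed as a decision variable private to clique $i$.

Every edge gives two arcs. The message on the arc $ij$ is

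$$\mu_{ij}=\sum_{\mathbf X_{\mathcal I_i\setminus\mathcal I_j}}\phi_i\prod_{l\ne j}\mu_{li},\tag{1}$$

where $l$ ranges over neighbors of $i$. This expression is multilinear in the incoming vectors, and we also apply it to arbitrary real vectors. For each neighbor $j$,

$$\sum_{\mathbf X_{\mathcal I_i}}\phi_i\prod_l\mu_{li}=\mu_{ij}\cdot\mu_{ji}.\tag{2}$$

A message is *attainable* if a selection produces it, and $\mathcal F_{ij}$ is the set of attainable messages on $ij$. The two sides of an edge choose independently. Hence every pair $(\mu,\nu)\in\mathcal F_{ij}\times\mathcal F_{ji}$ comes from a selection, whose value is $\mu\cdot\nu$. The number of nodes on $i$'s side is $m_{ij}$. In a rooted tree, $pa(i)$ is the parent of $i$, and at the root (1) sums out the whole clique.

Let $D$ be the largest number of entries of a message. With width $w$ and at most $s$ states per variable, $D\le s^{w+1}$. Constants in $O(\cdot)$ depend only on $D$.

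## 3. Certificates

We first describe the proofs against which we compete.

**Definition 1.** A *certificate* for a number $U$ consists of a root $r$ and, for each $i\ne r$, a nonempty finite set $\mathcal S_i$ of real vectors on the arc from $i$ to $pa(i)$. Whenever (1) is applied at $i$ to a factor in $\mathcal K_i$ and one vector from the set of each child, the result must lie in $\operatorname{conv}\mathcal S_i$ if $i\neq r$, and must be at most $U$ if $i=r$. The *size* of the certificate is $\max_i|\mathcal S_i|$.

A *subproblem* replaces each $\mathcal K_i$ by a nonempty subset. A *$(B,k)$-proof* of $U$ is a list of $B$ subproblems that together contain every selection, each with a certificate for $U$ of size at most $k$. These certificates may have different roots.

**Lemma 1.** *In a certificate for $U$, let $j=pa(i)$. Then $\mathcal F_{ij}\subseteq\operatorname{conv}\mathcal S_i$, and $\sigma\cdot\nu\le U$ for all $\sigma\in\mathcal S_i$ and $\nu\in\mathcal F_{ji}$. In particular, $Z^*\le U$.*

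*Proof.* By multilinearity, the defining conditions still hold when the children's vectors range over the convex hulls of their sets. Induction from the leaves gives the inclusion. For the inequality, take a selection producing $\nu$, replace its message on $ij$ by $\sigma$, and propagate to the root. All vectors stay in their hulls, and the final number is $\sigma\cdot\nu$. □

Domination is covered as well. Suppose the vectors are nonnegative and each result is only entrywise *dominated* by an element of $\operatorname{conv}\mathcal S_i$. Add to $\mathcal S_i$ all vectors obtained by zeroing entries of its members. The new hull consists exactly of the nonnegative vectors dominated by the old one. Since (1) is monotone, we obtain a certificate at most $2^D$ times larger.

**Example 1.** *The cluster bounds $\sigma(\mu)$ of FACTOR-SET-ELIMINATION give a certificate for its upper bound, whatever the clustering. (We assume that the bounds of factors dropped as dominated or non-extreme remain covered by the retained bounds, so that the output is valid.) Exact propagation of non-dominated or extreme factors gives a certificate for $Z^*$.*

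**Example 2.** *The search of Park & Darwiche (2003) bounds a subproblem using messages $\sigma_i$ that sum out latent variables and then maximize out decision variables. Enter the subproblem's restrictions at the cliques where the variables are attached, which does not affect the bound. Let $\mathcal S_i$ contain the products $\sigma_i\delta_{\mathbf y}$, where $\delta_{\mathbf y}$ is the indicator of an assignment to those decision variables of the separator that are attached in the subtree of $i$. Every decision variable eliminated at $i$ is now fixed by an indicator, so the sum over it is at most the maximum. The domination condition follows. A search with $B$ leaves, counting eliminated values, therefore gives a $(B,D2^D)$-proof, whatever its branching order.*

## 4. Slack

Fix a *level* $U>Z^*$ and let $g=U-Z^*$. The *slack* of two vectors on opposite arcs is

$$\Delta(\mu,\nu)=U-\mu\cdot\nu .$$

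For attainable messages it lies in $[g,U]$. We call $\mu,\mu'\in\mathcal F_{ij}$ *$\alpha$-close* if

$$1/\alpha\le \Delta(\mu',\nu)/\Delta(\mu,\nu)\le\alpha\qquad\text{for all }\nu\in\mathcal F_{ji}.$$

This demands high precision for nearly optimal completions and little for poor ones. A subset of $\mathcal F_{ij}$ is an *$\alpha$-net* if every attainable message is $\alpha$-close to one of its members. Let $N(U)$ be the largest number of attainable messages on one arc of which no two are 2-close.

A small proof forces $N(U)$ to be small. This holds on every arc, including those that point away from the proof's roots.

**Theorem 1.** *Let $0<\epsilon\le1/2$, and suppose that $(1+\epsilon)Z^*$ has a $(B,k)$-proof. Put $q=k^{\lfloor D/2\rfloor}$ and $\lambda=\log(2/\epsilon)$. For all $U\ge(1+\epsilon)Z^*$ we have $N(U)=O((Bq\lambda)^D)$. If $B=1$, then $N(U)=O(q\lambda^D)$.*

*Proof.* Fix an arc $ij$ of dimension $d\le D$. For $w=(x_0,x)\in\mathbb R^{1+d}$, write $\Delta(w,\nu)=x_0U-x\cdot\nu$. Say that a cone *settles* $(\mu,\nu)$ if it contains $(1,\mu)$ and $\Delta(\cdot,\nu)$ is nonnegative on it.

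We associate a cone with each subproblem. If $j=pa(i)$ in its certificate, take the cone generated by the vectors $(1,\sigma)$, $\sigma\in\mathcal S_i$, and $(0,-e_a)$, where $e_1,\dots,e_d$ is the standard basis. If $i=pa(j)$, take

$$\{(x_0,x)\ge0:\ x_0U-\sigma\cdot x\ge0\text{ for all }\sigma\in\mathcal S_j\}.$$

By Lemma 1 and the nonnegativity of messages, this cone settles every pair attainable in the subproblem.

Both kinds of cone are pointed and full-dimensional. Each is therefore the cone over a $d$-polytope with at most $k+d+1$ vertices or at most $k+d+1$ facets. Such a polytope has $O(k^{\lfloor d/2\rfloor})$ maximal flags, by the upper bound theorem for flags (Billera & Ehrenborg, 2000) and polarity. Its barycentric subdivision has one simplex per flag. We obtain $O(Bq)$ simplicial cones that together settle all attainable pairs.

Consider one of them, $P$, which settles at least one pair. Let $w_0,\dots,w_d$ be its generators, and define affine functions $c_a$ by $(1,x)=\sum_ac_a(x)w_a$. Let $\gamma_a$ be the maximum of $\Delta(w_a,\nu)$ over those $\nu\in\mathcal F_{ji}$ for which $\Delta(\cdot,\nu)\ge0$ on $P$. If $\mu$ is attainable and $(1,\mu)\in P$, then for any such $\nu$ all terms of

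$$\Delta(\mu,\nu)=\sum_ac_a(\mu)\Delta(w_a,\nu)$$

are nonnegative. Hence $0\le\gamma_ac_a(\mu)\le U$.

Set $\theta=g/(2d+2)$ and give $P$ the tests

$$\gamma_ac_a(x)\le(3/2)^\ell\theta,\qquad 0\le a\le d,\quad 0\le\ell\le\lceil\log_{3/2}(U/\theta)\rceil .$$

There are $O(\lambda)$ tests, because $U/g\le2/\epsilon$. Suppose that $P$ settles $(\mu,\nu)$ and that $\mu'$ passes the same tests as $\mu$. Then $\gamma_ac_a(\mu')\le\theta+\frac32\gamma_ac_a(\mu)$. Multiply by $\Delta(w_a,\nu)/\gamma_a\in[0,1]$ and sum over $a$, omitting the terms with $\gamma_a=0$, which contribute nothing. This gives

$$\Delta(\mu',\nu)\le g/2+\tfrac32\Delta(\mu,\nu)\le2\Delta(\mu,\nu).$$

By symmetry, two attainable messages that agree on the tests of all cones are 2-close. Since $n$ affine tests in $\mathbb R^d$ have $O(n^d)$ joint outcomes, the first bound follows.

If $B=1$, each $\mu$ has a single cone that settles $(\mu,\nu)$ for every $\nu$. It then suffices to record that cone and the outcomes of its own tests, which leaves $O(q\lambda^D)$ possibilities. □

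## 5. Propagating Sets

Closeness cannot be tested directly, since it refers to all of $\mathcal F_{ji}$. In this section we assume that a 3-net $\mathcal Y_{ji}\subseteq\mathcal F_{ji}$ at level $U$ is available on every arc. From these coarse nets we compute finer nets and a certificate.

### 5.1. Pruning

Let $h=1/(2400Dm)$ and $\beta=1+1/(10m)$, so that $\beta^m<9/8$. A set $\mathcal M$ of vectors on the arc $ij$ is divided in two steps.

*Clusters.* Scan $\mathcal M$. Assign $v$ to the first center $v_0$ for which $\Delta(v,\nu)/\Delta(v_0,\nu)\in[1/3,3]$ for all $\nu\in\mathcal Y_{ji}$. If there is none, make $v$ a new center.

*Cells.* In the cluster of $v_0$, find members $v_1,\dots,v_d$, $d\le D$, such that the differences $v_l-v_0$ are linearly independent and every member has the form

$$v_0+\sum_ls_l(v_l-v_0),\qquad |s_l|\le2 .$$

This is a barycentric spanner (Awerbuch & Kleinberg, 2008). To find one, start from any basis of differences and exchange $v_l$ with a member having $|s_l|>2$ while one exists. Each exchange more than doubles the volume of the basis, so the number of exchanges is polynomial in the bit length.

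Now round the coordinates $s_l$ down to multiples of $h$, as in grid constructions of kernels (Agarwal et al., 2004). Members with equal rounded coordinates form a *cell*. A cell lies in the convex hull of the $2^d$ *corners* of its grid box.

The operation $\operatorname{inner}(\mathcal M)$ returns one member of each nonempty cell, and $\operatorname{outer}(\mathcal M)$ returns the corners of all nonempty cells. Corners need not be attainable. To handle them, we call $\mu\in\mathcal F_{ij}$ an *anchor* of $v$ if $\Delta(v,\nu)/\Delta(\mu,\nu)\in[7/8,9/8]$ for all $\nu\in\mathcal F_{ji}$.

**Lemma 2.** *Suppose every member of $\mathcal M$ has an anchor. Then anchors of members of one cluster are 105-close, and both operations return $O(N(U)m^D)$ vectors.*

*Proof.* On $\mathcal Y_{ji}$, two members of a cluster have slack ratio at most 9, so their anchors have ratio at most $81/7$. Every $\nu\in\mathcal F_{ji}$ is 3-close to a member of $\mathcal Y_{ji}$. The anchors' ratio at $\nu$ is thus at most $9\cdot81/7<105$.

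Two distinct centers have ratio above 3, in one order or the other, at some $\nu\in\mathcal Y_{ji}$. There their anchors have ratio above $3\cdot7/9>2$. So there are at most $N(U)$ clusters, each with at most $(4/h+1)^D$ cells. □

### 5.2. Lower Bounds

The *inner pass* visits all arcs in the usual inward and outward order. On $ij$ it applies (1) to every $\phi_i\in\mathcal K_i$ and every choice of incoming messages from the sets $\mathcal L_{li}$. It collects the results in $\mathcal M_{ij}$ and sets $\mathcal L_{ij}=\operatorname{inner}(\mathcal M_{ij})$.

**Theorem 2.** *Each $\mathcal L_{ij}$ is a $\beta^{m_{ij}}$-net of size $O(N(U)m^D)$.*

*Proof.* All candidates are attainable and are their own anchors, so Lemma 2 applies. If $\mu,\mu'$ share a cell, then $\mu'-\mu=\sum_ls_l(v_l-v_0)$ with $|s_l|\le h$. For every $\nu\in\mathcal F_{ji}$,

$$|(v_l-v_0)\cdot\nu|=|\Delta(v_0,\nu)-\Delta(v_l,\nu)|\le105\,\Delta(\mu,\nu).$$

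Since $1+105Dh\le\beta$, any two members of a cell are $\beta$-close.

We now use induction on $m_{ij}$. Given $\mu\in\mathcal F_{ij}$, replace its incoming messages, one at a time, by $\beta^{m_{li}}$-close members of $\mathcal L_{li}$. Fix $\nu\in\mathcal F_{ji}$. By (2), the current value is the inner product of the message being replaced with a message on $il$. The latter is formed from $\phi_i$, $\nu$ and the other incoming message, so it is attainable. Each replacement therefore changes the slack by a factor of at most $\beta^{m_{li}}$ in either direction.

The resulting message lies in $\mathcal M_{ij}$, and passing to the representative of its cell costs one more factor $\beta$. Finally, $m_{ij}=1+\sum_{l\ne j}m_{li}$. □

### 5.3. Upper Bounds

The *outer pass* moves towards any prescribed root. At a non-root node $i$, it forms all candidates from $\mathcal K_i$ and the children's sets, and applies $\operatorname{outer}$ to obtain $\mathcal S_i$.

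**Theorem 3.** *The sets $\mathcal S_i$ form a certificate for $Z^*+g/8$ of size $O(N(U)m^D)$.*

*Proof.* Say that a vector $v$ on $ij$ has *weight at most $\omega$* if it is a finite sum $v=\sum_{a\ge0}c_a\mu_a$ of multiples of attainable messages, repetitions allowed, with $c_0=1$, $\sum_{a\ge0}c_a=1$ and

$$\sum_{a\ge0}|c_a|\,\Delta(\mu_a,\nu)\le\omega\,\Delta(\mu_0,\nu)\qquad\text{for all }\nu\in\mathcal F_{ji}.$$

Since $\Delta(v,\nu)=\sum_ac_a\Delta(\mu_a,\nu)$, it follows that $|\Delta(v,\nu)-\Delta(\mu_0,\nu)|\le(\omega-1)\Delta(\mu_0,\nu)$. Thus $\mu_0$ is an anchor of $v$ if $\omega\le9/8$.

Weights multiply under (1). To see this, consider incoming vectors $\sum c_a\mu_a$ and $\sum c'_{a'}\mu'_{a'}$ of weights at most $\omega$ and $\omega'$. The output is $\sum c_ac'_{a'}\mu_{aa'}$, where $\mu_{aa'}$ is the attainable message formed from $\mu_a$ and $\mu'_{a'}$. Its coefficients sum to one, and that of $\mu_{00}$ is one. Applying (2) to each incoming arc in turn gives

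$$\sum_{a,a'}|c_ac'_{a'}|\Delta(\mu_{aa'},\nu)\le\omega\sum_{a'}|c'_{a'}|\Delta(\mu_{0a'},\nu)\le\omega\omega'\Delta(\mu_{00},\nu).$$

The argument is the same for any number of incoming vectors.

We show by induction that members of $\mathcal S_i$ have weight at most $\beta^{m_{ij}}$, where $j=pa(i)$. The candidates at $i$ have weight at most $\beta^{m_{ij}-1}<9/8$, so they have anchors and Lemma 2 applies. A corner has the form $v+\sum_ls_l(v_l-v_0)$, with $v$ in its cell and $|s_l|\le h$. Append to the representation of $v$ those of $v_l$ and $v_0$, multiplied by $s_l$ and $-s_l$. The new coefficients sum to zero. The anchors are 105-close, so the weight grows by at most

$$2Dh\cdot\tfrac98\cdot105<\frac1{10m}.$$

This completes the induction.

Every candidate lies in the hull of the corners of its cell, so only the root condition remains. Apply the same expansion at the root, with $\nu$ the scalar 1. Each number $z$ obtained there satisfies $U-z\ge\frac78(U-Z)$, where $Z$ is the value of some selection. Hence $z\le U-7g/8=Z^*+g/8$. □

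All vectors in both passes have polynomial bit length. If $Q_l$ is a common denominator for $\mathcal K_l$, then the product of the integers $Q_l/h$ over $i$'s side is a common denominator on $ij$. Taking corners increases the largest absolute entry by a factor of at most $1+2Dh$.

## 6. Anytime Inference

It remains to supply the coarse nets. At a high level, any single message is a net. Moreover, a fine net at one level is a coarse net at a somewhat lower level. We can therefore lower the level in steps, much as in Renegar's (1988) method for linear programming.

**Algorithm 1** LEVEL-ELIMINATION

**Require:** a clique tree with sets $\mathcal K_i$, and a root $r$

1. Let $W$ be the partition function of the factors $\sum_{\phi\in\mathcal K_i}\phi$, and set $U\leftarrow2W$.
2. Pick any selection. Let $Z_l$ be its value, and let each $\mathcal L_{ij}$ contain only its message on $ij$.
3. **Repeat** until interrupted:
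   - Set $\mathcal Y_{ij}\leftarrow\mathcal L_{ij}$ on all arcs.
   - Run the inner pass and the outer pass at level $U$.
   - On a fixed edge, set $Z_l\leftarrow\max\{Z_l,\ \max_{\mu\in\mathcal L_{ij},\nu\in\mathcal L_{ji}}\mu\cdot\nu\}$.
   - Report $Z_l$, the bound $Z_u=(3Z_l+U)/4$, and the sets $\mathcal S_i$.
   - Set $U\leftarrow(U+Z_l)/2$.

A selection of value $Z_l$ is recovered from back-pointers. We can now state the main result.

**Theorem 4.** *In every round the sets $\mathcal S_i$ are a certificate for $Z_u$ with root $r$, and $Z_u-Z_l$ at least halves from each round to the next. Let $0<\epsilon\le1/2$, and suppose that $(1+\epsilon)Z^*$ has a $(B,k)$-proof.*

*(a) For fixed $D$, the algorithm reaches $Z_u\le(1+\epsilon)Z_l$ in time polynomial in $b$, $B$, $k$ and $\log(1/\epsilon)$.*

*(b) If $B=1$, this time is $O\big((bk\log(2/\epsilon))^{cD}\big)$ for an absolute constant $c$, and the certificate reported has size*

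$$O\big(k^{\lfloor D/2\rfloor}(m\log(2/\epsilon))^D\big).$$

*Proof.* We show that every round starts with $U>Z^*$ and with 3-nets $\mathcal Y_{ij}$ at level $U$. The number $W$ is the sum of the values of all selections, so $Z^*\le W\le Z^*\prod_i|\mathcal K_i|$. Initially all slacks lie in $[U/2,U]$, and the claim holds.

Assume it for the current round, and let $G=U-Z_l$ after $Z_l$ is updated. Replace the two messages of an optimal selection on the fixed edge by close members of their nets. Theorem 2 and $m_{ij}+m_{ji}=m$ give

$$g\le G\le9g/8 .$$

The bound certified by Theorem 3 is therefore

$$Z^*+g/8=Z_l+G-7g/8\le Z_l+2G/9\le Z_l+G/4=Z_u .$$

The level then falls by $G/2$, so the next value of $g$ lies in $[7g/16,g/2]$ and the next value of $G$ is at most $G/2$. Every attainable slack is multiplied by a number in $[7/16,1]$. Since $\frac98\cdot\frac{16}7<3$, the sets $\mathcal L_{ij}$ are 3-nets at the new level. This proves the claim and the first assertions.

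Consider the last round with $U\ge(1+\epsilon)Z^*$. It occurs within $O(b+\log(1/\epsilon))$ rounds, and in it $7g/16<\epsilon Z^*$. Hence

$$Z_u-Z_l=G/4\le9g/32<\tfrac9{14}\epsilon Z^*\le\tfrac23\epsilon Z_u .$$

For $\epsilon\le1/2$ we have $(1+\epsilon)(1-2\epsilon/3)\ge1$, so $Z_u\le(1+\epsilon)Z_l$.

Theorem 1 bounds $N(U)$ in this round and all earlier ones. Call that bound $N$. By Theorems 2 and 3, all retained sets have size at most $n=O(Nm^D)$, so an arc has at most $bn^2$ candidates. Forming and pruning them takes time polynomial in $n$, $b$ and $\log(1/\epsilon)$, with degree independent of $D$. The two bounds of Theorem 1 now give (a) and (b). □

**Corollary 1.** *For fixed $D$, if $Z^*$ has a $(B,k)$-proof, then the algorithm finds an optimal selection and proves it optimal in time polynomial in $b$, $B$ and $k$.*

*Proof.* All values are multiples of $1/Q$, where $Q$ is the product of the input denominators. Take $\epsilon=1/(2QW)$, so that $\epsilon\le1/2$ and $\log(1/\epsilon)=O(b)$. Then $Z_u\le(1+\epsilon)Z_l$ implies $Z_u-Z_l<1/Q$, and so $Z_l=Z^*$. □

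By Examples 1 and 2, any accuracy certified by those methods on the same clique tree is reached with overhead polynomial in their running time, $b$ and $\log(1/\epsilon)$. This remains true if an oracle chooses their roots, clusters and branching order.

## 7. Separations and Limits

The converse simulation fails. The construction below exploits an effect known in global optimization: first-order bounds need many pieces near a smooth maximum (Du & Kearfott, 1994).

**Theorem 5.** *For even $n\ge2$ there is a chain of $2n+1$ cliques, with binary decisions and $D=3$, that LEVEL-ELIMINATION solves exactly in time polynomial in $n$. On this chain, for every choice of roots:*

- *exact propagation of non-dominated extreme factors keeps $2^n$ factors;*
- *to obtain a bound below $Z^*+2^{-n-1}$, FACTOR-SET-ELIMINATION needs at least $2^{n/2}$ factors under every clustering, and the search of Example 2 needs at least $2^{n/2}$ leaves under every branching order.*

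*Proof.* Let $\pi(x)=(x,1-x,x(1-x))$. The nonnegative linear maps

$$A_0(x,y,z)=\left(\tfrac x2,\ \tfrac x2+y,\ \tfrac{x+z}4\right),\qquad A_1(x,y,z)=\left(x+\tfrac y2,\ \tfrac y2,\ \tfrac{y+z}4\right)$$

send $\pi(x)$ to $\pi(x/2)$ and $\pi((1+x)/2)$, respectively. Each half of the chain starts from $\pi(1)$ and chooses one of these maps $n$ times. It can thus deliver $\pi(u/2^n)$ for any $u\in[2^n]$. The middle node combines its two inputs into $(x+y)(x'+y')+zz'$, so $Z^*=17/16$.

The trapezoid $\{x+y=1,\ 0\le z\le\min(x,y,1/4)\}$ contains $\pi(1)$, and both maps send it into itself. Its four vertices give a certificate for $Z^*$ rooted in the middle, so Corollary 1 applies.

For any root, one half sends all its messages towards the middle. Points $\pi(x)$ do not dominate one another and are in convex position, so exact propagation keeps all $2^n$.

Call $x=u/2^n$ *central* if $|x-1/2|\le2^{-n/2}$. There are at least $2^{n/2}$ central values. Suppose $\sigma$ dominates $\pi(x_1)$ and $\pi(x_2)$ for distinct central values. Combining $\sigma$ with $\pi(x_1)$ at the middle gives at least

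$$1+2^{-n}+(1/4-2^{-n})^2\ge Z^*+2^{-n-1}.\tag{3}$$

In FACTOR-SET-ELIMINATION, all pruning in this half is by clustering, and the bound of a cluster is an entrywise maximum. By induction, each attainable message is dominated by a single retained bound. With fewer than $2^{n/2}$ bounds, one dominates two central messages, and Lemma 1 shows that the output is at least (3).

For the search, consider the selections that produce the same central value in both halves. With fewer than $2^{n/2}$ leaves, one leaf contains two of them. Its bounding message from a half not containing its root dominates both corresponding messages, and (3) applies again. □

Theorem 4(b) shows that a certificate can be moved to any root, with its size raised to the power $\lfloor D/2\rfloor$ up to factors depending on $m$ and $\log(1/\epsilon)$. This exponent is exact. In the remaining proofs, messages consist of $t$ *blocks* of two entries, and we use the rational unit vectors

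$$p_u=\frac{(n^2-u^2,\ 2nu)}{n^2+u^2},\qquad u\in[n].$$

They are nonnegative, and consecutive ones form angles of at least $1/n$.

**Theorem 6.** *Fix $D\ge2$ and let $t=\lfloor D/2\rfloor$. For large $n$ there is a chain of $t+1$ nodes in which $Z^*$ has a certificate of size $O(n)$ rooted at one end, while every certificate for $(1+n^{-3})Z^*$ rooted at the other end has size at least $(n/2)^t$.*

*Proof.* All cliques consist of the same variable with $2t$ states; for odd $D$, add an unused state. For $j\le t$, the factors in $\mathcal K_j$ equal some $p_u$ on block $j$ and one elsewhere. The factors in $\mathcal K_{t+1}$ equal some $p_v$ on some block and zero elsewhere. Thus $Z^*=1$.

With root 1, let $\mathcal S_i$ contain zero, the standard basis vectors, and the members of $\mathcal K_{t+1}$ supported on a block $j<i$. The entrywise product of $p_u$ and $p_v$ has sum at most one, so this is a certificate for 1.

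Now take root $t+1$ and $\epsilon=n^{-3}$. By Lemma 1, $\operatorname{conv}\mathcal S_t$ contains every $(p_{u_1},\dots,p_{u_t})$, and every block $\sigma^{(j)}$ of every $\sigma\in\mathcal S_t$ satisfies $\sigma^{(j)}\cdot p_v\le1+\epsilon$ for all $v$. For each tuple $(u_1,\dots,u_t)$, some $\sigma$ therefore has $\sum_j\sigma^{(j)}\cdot p_{u_j}\ge t$, and hence

$$\sigma^{(j)}\cdot p_{u_j}\ge1-t\epsilon\qquad\text{for all }j.$$

A block cannot satisfy this inequality for both $u$ and $u'\ge u+2$. Indeed, $p_{u+1}$ is a nonnegative combination of $p_u$ and $p_{u'}$. If $\alpha,\alpha'\ge1/n$ are its angles with them, the coefficients sum to

$$\frac{\cos((\alpha-\alpha')/2)}{\cos((\alpha+\alpha')/2)}=1+\Omega(n^{-2}).$$

For large $n$ this would give $\sigma^{(j)}\cdot p_{u+1}>1+\epsilon$. So each $\sigma$ serves at most $2^t$ of the $n^t$ tuples. □

Finally, the exponent of the running time must grow linearly with $D$, even if no certificate has to be output. Under the Exponential Time Hypothesis (ETH), the existence of a $t$-clique in an $n$-vertex graph cannot be decided in time $f(t)n^{o(t)}$ for any computable $f$ (Chen et al., 2006).

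**Theorem 7.** *Under ETH, no algorithm finds an optimal selection in time $f(D)(b+k)^{o(D)}$, with $f$ computable, on all chains in which $Z^*$ has a certificate of size $k$.*

*Proof.* Given a simple graph on $[n]$, we build a chain with $D=2t$. The first node sends $e=(1,0)$ in every block. The following nodes apply matrices to the blocks named below and leave the others unchanged.

1. For each block $j$, a node chooses $u$ and applies $p_ue^\top$.
2. For each pair of blocks $j<j'$, a node chooses an ordered pair $(u,v)$ of adjacent vertices and applies $p_up_u^\top$ and $p_vp_v^\top$, respectively.
3. For each block $j$, a node chooses $u$ and applies $ep_u^\top$.

The last node sums all entries. Each block contributes the product of the inner products of the successive vectors chosen for it. This product is at most one, with equality exactly when those choices agree. Hence $Z^*=t$ if and only if the graph has a $t$-clique.

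The bound $t$ always has a certificate of size at most $tn+1$, rooted at the last node. Its sets contain zero and the following vectors supported on a single block: all $tp_u$ between that block's steps 1 and 3, and $te$ at other times. The first message is an average of such vectors. Every matrix sends a member of one set to a multiple, with coefficient in $[0,1]$, of a member of the next.

Run the supposed algorithm for its time bound with $k=tn+1$, and accept if it returns a selection of value $t$. Since $b\le\operatorname{poly}(t)\,n^2\log n$, this decides the clique problem in time $f'(t)n^{o(t)}$ for a computable $f'$. □

## 8. Conclusion

For bounded separators, the existence of a small factor-set proof makes marginal MAP easy. A single deterministic algorithm competes with every clustering, root and branching order on the given clique tree. It prunes by relative changes in slack, using the previous round's messages from the opposite direction.

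These results are theoretical. The constants in our grids are large, and we have not implemented the algorithm. The comparison does not extend to other clique trees, or to solvers based on other bounds and decompositions, such as the AND/OR search of Marinescu et al. (2014). Whether one can also compete with the best clique tree of a given width remains open.
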